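# A Memoryless Rank-One Method That Is Accelerated under Every Wolfe Line Search for Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract: Problem statement:** A memoryless quasi-Newton method builds its direction from the current gradient and the last secant pair, and leaves the step length to a Wolfe line search. We ask whether such a method can attain the optimal complexity of convex minimization when it has no control over which Wolfe step is returned. **Approach:** We use the vector $s-\lambda y$ of the Symmetric Rank-One (SR1) update, with $\lambda$ tied to the constant in the Wolfe curvature condition. The direction is the negative gradient multiplied by a positive definite rank-one correction of the identity. The secant equation is not imposed. Four scalars are carried along, and function values regulate the restarts. **Results:** On uniformly convex functions with Lipschitz gradient and condition number $\kappa$, the method reduces the error by a factor $\epsilon$ in $O(\sqrt\kappa\,(1+\ln(1/\epsilon)))$ iterations, for every choice of Wolfe steps. This order is optimal among bounds independent of the dimension. On convex functions with Lipschitz gradient and bounded level sets it needs $O(\epsilon^{-1/2})$ iterations. It also attains the optimal exponents for Hölder continuous gradients and error bounds of exponent at most $1/2$. No constant of the objective is supplied to it. **Conclusion/Recommendations:** Acceleration is possible with the storage and the line search of the classical memoryless methods. The results are theoretical, and no numerical experiments are reported.

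**Key words:** Large-scale unconstrained optimization, memoryless method, rank-one update, Wolfe line search, optimal complexity

## INTRODUCTION

The problem of interest is
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is continuously differentiable and $n$ is too large for a matrix to be stored. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A line-search method chooses a descent direction $p_k$ and sets $x_{k+1}=x_k+\beta_kp_k$, where $\beta_k>0$ satisfies the Wolfe conditions
$$f_{k+1}\le f_k+\delta_1\beta_kg_k^Tp_k,\tag{2}$$
$$g_{k+1}^Tp_k\ge\delta_2\,g_k^Tp_k,\tag{3}$$
with fixed $0<\delta_1<\delta_2<1$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

In the memoryless methods that go back to Perry [21] and Shanno [25], $p_k$ is a combination of $g_k$, $s_{k-1}$ and $y_{k-1}$. Modarres, Abu Hassan and Leong [13] proposed a memoryless SR1 method with the direction
$$p_k=-\lambda g_k+c\,(s_{k-1}-\lambda\tilde y_{k-1}),\qquad \tilde y_{k-1}=y_{k-1}+\mu s_{k-1}.\tag{4}$$
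Here $\mu$ comes from function values as in Wei, Li and Qi [27], $\lambda$ is the optimal scaling of Wolkowicz [29], and $c$ is fixed by the modified secant equation. They established R-linear convergence on uniformly convex functions and observed fewer iterations than with a conjugate gradient code.

R-linear convergence alone does not distinguish a method from steepest descent, which gains a digit in $O(\kappa)$ iterations. The optimal order is $\sqrt\kappa$ [15, 16]. So the question left by [13] is whether an iteration of the form (2)-(4) can reach that order.

The results known to us in this framework do not. The classical nonlinear conjugate gradient methods are no faster than steepest descent in the worst case, even with exact searches; see Nemirovski and Yudin [15] and Das Gupta et al. [3]. For the full BFGS method with Wolfe steps, the dimension-free factor proved by Jin, Jiang and Mokhtari [7] is of the form $1-c/\kappa$. Ding et al. [4] study BFGS without strong convexity.

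Accelerated methods, on the other hand, control their own step lengths. Some use exact minimization along lines or over subspaces [1, 5, 9, 18], and some use a search with a specially designed stopping test [6]. The conjugate gradient method of Karimi and Vavasis [8] switches to accelerated gradient steps when progress is insufficient. The methods that adapt to unknown smoothness or growth [10, 11, 17, 23, 24] also prescribe their steps. The Wolfe conditions give no such control: with the common value $\delta_2=0.9$, a step may leave 90% of the slope in place.

In this study we show that this control is unnecessary. We give a method whose direction has the shape (4) and which is accelerated for every sequence of steps satisfying (2)-(3). To our knowledge this is the first such result for any line-search method.

Two of the ingredients are borrowed. Taking the shortest convex combination of gradients, and restarting when it falls below a decreasing tolerance, is the conjugate subgradient idea of Wolfe [28] and Lemaréchal [12]. Adding a multiple of $y_k$ is the optimistic correction of online learning [22], which is known to produce acceleration [26] and has been used to choose search directions [2]. A link between extrapolation and memoryless SR1 was observed by Ochs and Pock [20]. The new point is that condition (3) cancels the first-order term in the growth of the SR1 vector (Lemma 2), while condition (2) pays for the remaining errors.

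## MATERI­ALS AND METHODS

Throughout, $\|\cdot\|$ is the Euclidean norm and
$$\tau=\frac1{1-\delta_2}>1,\qquad q_k=-g_k^Tp_k .$$
Condition (3) then reads
$$y_k^Tp_k\ge q_k/\tau.\tag{5}$$

**Rank-one direction:** The method works with a vector $w$ that is a nonnegative combination of gradients with total weight $m$. Given the current gradient $g$, let
$$v=(1-t)w+t\,mg\tag{6}$$
be the shortest vector on the segment from $w$ to $mg$. Thus $t$ is the projection of $w^T(w-mg)/\|w-mg\|^2$ onto $[0,1]$, and we take $t=0$ if $w=mg$.

**Lemma 1:** Let $m\ge1$ and $v\neq0$, and put $p=-g-v$ and $q=-g^Tp$. Then $p=-Hg$, where
$$H=I+\frac{vv^T}{g^Tv}$$
is positive definite with condition number at most $m+1$. Moreover,
$$q\ge\|g\|^2,\qquad \|v\|^2\le\|p\|^2\le(m+1)\,q.\tag{7}$$

**Proof:** Minimality of $v$ gives $v^T(mg-v)\ge0$, that is, $g^Tv\ge\|v\|^2/m>0$. Hence the eigenvalues of $H$ lie in $[1,m+1]$. Also $q=\|g\|^2+g^Tv\ge\|g\|^2$ and $\|p\|\ge\|v\|$. By the Cauchy-Schwarz inequality,
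$$\|p\|^2\le(\|g\|+\|v\|)^2\le(1+m)\Big(\|g\|^2+\frac{\|v\|^2}m\Big)\le(1+m)\,q.\qquad\square$$

**Secant correction:** After a step along $p$, the vector $w$ is replaced by $\tau y-p$. Its squared length increases by at most a term of second order in $y$, however inaccurate the search was.

**Lemma 2:** In the setting of Lemma 1, suppose that $y^Tp\ge q/\tau$. Then
$$\|\tau y-p\|^2\le\|w\|^2+\tau^2\|y\|^2.\tag{8}$$

**Proof:** We have
$$\|\tau y-p\|^2\le\|p\|^2-2q+\tau^2\|y\|^2=\|p+g\|^2-\|g\|^2+\tau^2\|y\|^2,$$
and $\|p+g\|=\|v\|\le\|w\|$. $\square$

**Description of algorithm:** The iterations are grouped into cycles. Each cycle has a tolerance $\sigma$. It records the actual decrease $\Delta$ of $f$ and the decrease $U$ predicted by the gradients.

**AMR1 algorithm (accelerated memoryless rank-one):**

- **Step 0.** Choose $x_0$. Set $k=0$ and $\sigma=+\infty$.
- **Step 1 (new cycle).** If $g_k=0$, stop. Otherwise set
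$$\sigma\leftarrow\min\{\sigma,\|g_k\|/2\},\qquad w_k=\tau g_k,\qquad m_k=\tau,\qquad\Delta=U=0 .$$
- **Step 2.** Compute $v_k$ and $t_k$ from $w_k$, $m_k$ and $g_k$ by (6).
- **Step 3.** If $\|v_k\|\le\sigma m_k$, the cycle ends. In that case set $\rho=\min\{1,\Delta/U\}$ and $\sigma\leftarrow(1-\rho/4)\sigma$, and go to Step 1.
- **Step 4.** Set $p_k=-g_k-v_k$. Accept any $\beta_k>0$ satisfying (2)-(3), and set $x_{k+1}=x_k+\beta_kp_k$.
- **Step 5.** Set
$$w_{k+1}=\tau y_k-p_k,\quad m_{k+1}=m_k+1,\quad \Delta\leftarrow\Delta+f_k-f_{k+1},\quad U\leftarrow U-g_k^Ts_k .$$
Increase $k$ by one and go to Step 2.

At the start of a cycle, $v_k=\tau g_k$ and $\|v_k\|\ge2\sigma m_k$. So every cycle contains at least one step, and its first step is along $-g_k$. By Lemma 1, each $p_k$ is a descent direction. Wolfe steps therefore exist whenever $f$ is bounded below [19, Lemma 3.1]. At every stage of a cycle, (2) gives
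$$\Delta\ge\delta_1U.\tag{9}$$
Hence $\delta_1\le\rho\le1$, and $\sigma$ stays positive.

**Remark 1:** After the first step of a cycle,
$$p_k=-(1+t_km_k)\,g_k+\frac{1-t_k}{\beta_{k-1}}\big(s_{k-1}-\tau\beta_{k-1}y_{k-1}\big).\tag{10}$$
Thus only $x_k$, $g_k$, $g_{k-1}$, $p_{k-1}$ and the scalars $\sigma,m_k,\Delta,U$ are needed. Formula (10) has the shape (4), with different scalars.

Under two sign conditions it is exactly a positive definite modified SR1 direction. Put $u=(1-t_k)w_k$ and $\alpha=1+t_km_k$, and suppose that $u^Tg_k>0>u^Ts_{k-1}$. Let
$$\lambda=\frac{-\tau(1-t_k)\,u^Ts_{k-1}}{\alpha\,u^Tg_k+\|u\|^2},\qquad \tilde H=\lambda\Big(I+\frac{uu^T}{\alpha\,u^Tg_k}\Big).$$
Then $\tilde H$ is positive definite and $-\tilde Hg_k=(\lambda/\alpha)p_k$. The Sherman-Morrison formula gives $\tilde H^{-1}s_{k-1}=y_{k-1}+\mu s_{k-1}$ for some $\mu$. The sign conditions can fail, and the analysis does not use them.

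## RESULTS

**Convergence result:** Global convergence does not require convexity.

**Theorem 1:** Let $f$ be bounded below, and let $\nabla f$ be Lipschitz continuous on $\Omega=\{x: f(x)\le f(x_0)\}$. Then either AMR1 stops at a stationary point, or it performs infinitely many cycles and the gradients at their starting points tend to zero.

**Proof:** Let $L$ be the Lipschitz constant. By (5), $q_k/\tau\le L\beta_k\|p_k\|^2$. Condition (2) then gives
$$f_k-f_{k+1}\ge\frac{\delta_1}{\tau L}\,\frac{q_k^2}{\|p_k\|^2}.$$
Whenever a step is taken, (7) and the test in Step 3 give
$$\frac{q_k}{\|p_k\|}\ge\frac{\|v_k\|}{m_k+1}\ge\frac\sigma2 .$$
So each cycle is finite. At the first step of a cycle, $q_k/\|p_k\|=\|g_k\|$. The squares of these gradient norms are therefore summable. $\square$

**Complexity result:** We now make the following assumptions, with the convention $0^0=1$.

**Assumptions:**

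(i) The function $f$ is convex and continuously differentiable on $\mathbb R^n$. Its set of minimizers $X^*$ is nonempty, and its minimum value is $f^*$.

(ii) For some $\nu\in[0,1]$ and $L>0$,
$$\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|^\nu\qquad\text{for all }x,z\in\mathbb R^n .$$
If $\nu=0$, this is required only for $x,z\in\Omega$.

(iii) For some $\theta\in[0,1/2]$ and $D>0$,
$$\operatorname{dist}(x,X^*)\le D\,(f(x)-f^*)^\theta\qquad\text{for all }x\in\Omega .$$

If $\Omega$ is bounded, (iii) holds with $\theta=0$. If $f$ is uniformly convex with modulus $L_1$, it holds with $\theta=1/2$ and $D^2=2/L_1$. The algorithm uses none of $\nu,L,\theta,D,f^*$.

Number the cycles $j=0,1,\dots$. Let $\sigma_j$ be the tolerance of cycle $j$, let $N_j$ be its number of steps, and let $E_j$ be the value of $f-f^*$ at its starting point. In particular $E_0=f(x_0)-f^*$. We first show that cycles are short.

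**Lemma 3:** Under (i) and (ii), every cycle is finite and
$$N_j\le8\tau^4\left(\frac{L\,(E_j/\delta_1)^\nu}{\sigma_j^{1+\nu}}\right)^{2/(1+3\nu)}.\tag{11}$$

**Proof:** Suppose that the cycle starts at $x_a$ and has taken the $N$ steps $k=a,\dots,a+N-1$. All sums below run over these indices.

The first direction is a positive multiple of $-g_a$, so (5) gives $\|g_a\|\le\tau\|y_a\|$. Hence $\|w_a\|^2\le\tau^4\|y_a\|^2$. The test in Step 3 failed at $k=a+N-1$, where $m_k=\tau+N-1\ge N$. Using $\|v_k\|\le\|w_k\|$ and applying Lemma 2 repeatedly, we obtain
$$\sigma_j^2N^2\le\|w_{a+N-1}\|^2\le\|w_a\|^2+\tau^2\sum\|y_k\|^2\le2\tau^4\sum\|y_k\|^2.\tag{12}$$

Put $e_k=f_{k+1}-f_k-g_k^Ts_k\ge0$. By (9), with $U$ and $\Delta$ taken after these $N$ steps,
$$\sum e_k=U-\Delta\le\Delta/\delta_1\le E_j/\delta_1.\tag{13}$$

Next we recall the standard inequality
$$\|y_k\|\le2\,(Le_k^\nu)^{1/(1+\nu)}.\tag{14}$$
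It is clear if $\nu=0$ or $y_k=0$. Otherwise consider $\phi(x)=f(x)-g_k^Tx$. This function is minimized at $x_k$, and $\nabla\phi(x_{k+1})=y_k$. Move from $x_{k+1}$ a distance $h=(\|y_k\|/L)^{1/\nu}$ along $-y_k$. By (ii),
$$\phi(x_k)\le\phi(x_{k+1})-h\|y_k\|+\frac{Lh^{1+\nu}}{1+\nu}=\phi(x_{k+1})-\frac{\nu}{1+\nu}L^{-1/\nu}\|y_k\|^{(1+\nu)/\nu}.$$
Since $\phi(x_{k+1})-\phi(x_k)=e_k$ and $((1+\nu)/\nu)^{\nu/(1+\nu)}\le2$, this proves (14).

The exponent $2\nu/(1+\nu)$ lies in $[0,1]$. So (13), (14) and concavity give
$$\sum\|y_k\|^2\le4\,N^{(1-\nu)/(1+\nu)}\big(L(E_j/\delta_1)^\nu\big)^{2/(1+\nu)}.$$
Substituting in (12),
$$N^{(1+3\nu)/(1+\nu)}\le8\tau^4\left(\frac{L(E_j/\delta_1)^\nu}{\sigma_j^{1+\nu}}\right)^{2/(1+\nu)}.$$
Raise both sides to the power $(1+\nu)/(1+3\nu)\le1$. This bounds $N$ by the right side of (11), so the cycle is finite and (11) holds. $\square$

The end of a cycle provides a lower bound on $f$.

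**Lemma 4:** Assume (i). Let a cycle with tolerance $\sigma$ start at $x_a$ and end at $x_b$, with predicted decrease $U$. Then
$$f(x_a)-f(z)\le U+\sigma\|z-x_b\|\qquad\text{for all }z\in\mathbb R^n.\tag{15}$$

**Proof:** Here $w_b$, $m_b$, $v_b$ and $t_b$ denote the values before the reset in Step 1. Fix $z$, and for $a\le k\le b$ put
$$\ell_k=f_a+\sum_{i=a}^{k-1}g_i^Ts_i,\qquad r_k=w_k-\tau g_k .$$
By convexity $\ell_k\le f_k$, and hence
$$f(z)-\ell_k\ge g_k^T(z-x_k).\tag{16}$$
We prove by induction that
$$(m_k-\tau)(f(z)-\ell_k)\ge r_k^T(z-x_k).\tag{17}$$
Both sides vanish for $k=a$.

Suppose that (17) holds for some $k\le b$. By (6),
$$v_k-\tau g_k=(1-t_k)r_k+t_k(m_k-\tau)g_k .$$
Multiply (17) by $1-t_k$, multiply (16) by $t_k(m_k-\tau)$, and add. This gives
$$(m_k-\tau)(f(z)-\ell_k)\ge(v_k-\tau g_k)^T(z-x_k).\tag{18}$$
If $k<b$, Steps 4 and 5 give
$$r_{k+1}=-p_k-\tau g_k=(v_k-\tau g_k)+g_k .$$
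Adding (16) to (18), we get
$$(m_{k+1}-\tau)(f(z)-\ell_k)\ge r_{k+1}^T(z-x_{k+1})+r_{k+1}^Ts_k .$$
By (7),
$$r_{k+1}^Ts_k=\beta_k\big(\tau q_k-\|p_k\|^2\big)\ge-\beta_k(m_k+1-\tau)q_k=(m_{k+1}-\tau)\,g_k^Ts_k .$$
Since $\ell_{k+1}=\ell_k+g_k^Ts_k$, this proves (17) for $k+1$.

Finally, add $\tau$ times (16) to (18) at $k=b$, and use the test in Step 3:
$$m_b(f(z)-\ell_b)\ge v_b^T(z-x_b)\ge-\sigma m_b\|z-x_b\|.$$
As $\ell_b=f_a-U$, this is (15). $\square$

The tolerance is reduced slowly enough that the error keeps pace with it. Define
$$G_j=2\,(2D\sigma_j)^{1/(1-\theta)} .$$

**Lemma 5:** Under (i) and (iii), $E_j\le G_j$ for every cycle $j$, and $G_j\le(1-\delta_1/4)\,G_{j-1}$ for $j\ge1$.

**Proof:** The second claim follows from $\sigma_j\le(1-\delta_1/4)\sigma_{j-1}$ and $1/(1-\theta)\ge1$. We prove the first by induction. Let cycle $j$ start at $x_b$. Then $E_j>0$, because $g_b\ne0$.

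Suppose first that $\sigma_j=\|g_b\|/2$, as is the case for $j=0$. Convexity and (iii) give
$$E_j\le\|g_b\|\operatorname{dist}(x_b,X^*)\le2D\sigma_jE_j^\theta ,$$
so $E_j\le G_j/2$.

Otherwise $\sigma_j=(1-\rho/4)\sigma_{j-1}$, where $\rho$, $\Delta$ and $U$ belong to cycle $j-1$. Convexity gives $\Delta\le U$, so $\rho=\Delta/U$. Since $1/(1-\theta)\le2$,
$$G_j\ge(1-\rho/4)^2G_{j-1}\ge(1-\rho/2)\,G_{j-1}\ge G_{j-1}/2.\tag{19}$$
If $E_{j-1}\le G_{j-1}/2$, then $E_j\le E_{j-1}\le G_j$.

If $E_{j-1}>G_{j-1}/2$, then $D\sigma_{j-1}E_{j-1}^\theta<E_{j-1}/2$. Apply Lemma 4 to cycle $j-1$, with $z$ the minimizer nearest to $x_b$. By (iii) and $E_j\le E_{j-1}$,
$$E_{j-1}\le U+D\sigma_{j-1}E_{j-1}^\theta\le U+E_{j-1}/2 .$$
Hence $\Delta=\rho U\ge\rho E_{j-1}/2$. The induction hypothesis and (19) now give
$$E_j=E_{j-1}-\Delta\le(1-\rho/2)\,G_{j-1}\le G_j.\qquad\square$$

**Theorem 2:** Let $f$ satisfy the Assumptions, and let $\{x_k\}$ be generated by AMR1 with any steps satisfying (2)-(3). For $0<\epsilon<E_0$, let $K(\epsilon)$ be the first index $k$ with $f(x_k)-f^*\le\epsilon$. Put
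$$\chi=1-(1+\nu)\theta,\qquad C=1152\,\delta_1^{-3/2}(1-\delta_2)^{-4}.$$

(a) If $\nu=1$ and $\theta=1/2$, then
$$K(\epsilon)\le C\sqrt{LD^2}\,\Big(1+\ln\frac{E_0}\epsilon\Big).\tag{20}$$

(b) In all other cases $\chi>0$, and
$$K(\epsilon)\le\frac C\chi\left(\frac{LD^{1+\nu}}{\epsilon^{\chi}}\right)^{2/(1+3\nu)}.\tag{21}$$

**Proof:** Call cycle $j$ active if $E_j>\epsilon$. By Lemma 5, an active cycle has $G_j>\epsilon$, and the $G_j$ decrease at least by the factor $\omega=1-\delta_1/4$. So there are finitely many active cycles, and $K(\epsilon)$ is at most the sum of their lengths.

The definition of $G_j$ gives $\sigma_j\ge G_j^{1-\theta}/(4D)$. We substitute this in (11) and use
$$4^{2(1+\nu)/(1+3\nu)}\le16,\qquad \delta_1^{-2\nu/(1+3\nu)}\le\delta_1^{-1/2},\qquad (1-\theta)(1+\nu)=\chi+\nu .$$
The result is
$$N_j\le C_1\left(\frac{LD^{1+\nu}}{G_j^{\chi}}\Big(\frac{E_j}{G_j}\Big)^{\nu}\right)^{2/(1+3\nu)},\qquad C_1=128\,\tau^4\delta_1^{-1/2}.\tag{22}$$
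Note that $C=9C_1/\delta_1$. For $0<c\le1$, Bernoulli's inequality gives
$$\sum_{i\ge0}\omega^{ci}=\frac1{1-\omega^c}\le\frac4{c\,\delta_1}.\tag{23}$$

(a) Here $\chi=0$. Since $E_j\le\min\{E_0,G_j\}$, inequality (22) gives
$$N_j\le C_1\sqrt{LD^2}\,\min\{1,(E_0/G_j)^{1/2}\}.$$
Over the cycles with $G_j>E_0$, the last factor sums to at most $8/\delta_1$, by (23) with $c=1/2$. The number of cycles with $\epsilon<G_j\le E_0$ is at most $1+(4/\delta_1)\ln(E_0/\epsilon)$. Adding the two contributions gives (20).

(b) Put $\xi=2\chi/(1+3\nu)\ge\chi/2$, and let $J$ be the last active cycle. For $j\le J$ we have $G_j\ge\epsilon\,\omega^{-(J-j)}$. By (23) with $c=\chi/2$,
$$\sum_{j\le J}G_j^{-\xi}\le\epsilon^{-\xi}\sum_{i\ge0}\omega^{\chi i/2}\le\frac8{\chi\delta_1}\,\epsilon^{-\xi}.$$
Together with (22) and $E_j\le G_j$, this gives (21). $\square$

Table 1 lists the main special cases. In the rows with quadratic growth, $f-f^*\ge\frac12L_1\operatorname{dist}(\cdot,X^*)^2$ on $\Omega$.

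Table 1: Iteration bounds for AMR1 on convex functions, up to factors depending only on $\delta_1$ and $\delta_2$

| Gradient | Growth | Iterations |
|---|---|---|
| Lipschitz | quadratic | $\sqrt{L/L_1}\,(1+\ln(E_0/\epsilon))$ |
| Lipschitz | $\Omega$ within distance $D$ of $X^*$ | $\sqrt{LD^2/\epsilon}$ |
| Hölder of exponent $\nu$ | $\Omega$ within distance $D$ of $X^*$ | $(LD^{1+\nu}/\epsilon)^{2/(1+3\nu)}$ |
| bounded on $\Omega$ | quadratic | $L^2/(L_1\epsilon)$ |
| bounded on $\Omega$ | $\Omega$ within distance $D$ of $X^*$ | $(LD/\epsilon)^2$ |

**Corollary 1:** Let $f$ be twice continuously differentiable, with
$$L_1\|z\|^2\le z^T\nabla^2f(x)z\le L_2\|z\|^2\qquad\text{for all }x,z\in\mathbb R^n,$$
where $L_1>0$, and put $\kappa=L_2/L_1$. Then, for any Wolfe steps,
$$f(x_k)-f^*\le\exp\Big(1-\frac k{C\sqrt{2\kappa}}\Big)\,(f(x_0)-f^*).\tag{24}$$

**Proof:** Let $\epsilon$ be the right side of (24). If $\epsilon\ge E_0$ there is nothing to prove. Otherwise (20), with $LD^2=2\kappa$, gives $K(\epsilon)\le k$, and the values $f_k$ are decreasing. $\square$

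**Remark 2:** The order $\sqrt\kappa$ in (24) cannot be improved in a bound that is independent of $n$. By [16, Theorem 2.1.13], for each $\kappa>1$ there is a quadratic on $\ell_2$ with these Hessian bounds on which every sequence with $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ satisfies
$$\|x_k-x^*\|\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|x_0-x^*\|.$$
Its finite sections give the same order when $n$ is large compared with $k$. This applies to every memoryless method started along $-g_0$, whatever its coefficients and step lengths. The exponents in (21) are likewise the optimal ones for first-order methods; see [14, 24].

**Cost of the line search:** Theorem 2 counts iterations. The search can be carried out with function values alone, so that the number of gradients also has the optimal order.

**Corollary 2:** Under the hypotheses of Corollary 1, AMR1 can be implemented, without knowledge of $L_1$ or $L_2$, so that each iteration after the first uses one gradient and $O(1+\ln\kappa)$ function values. The implied constant depends only on $\delta_1$ and $\delta_2$.

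**Proof:** Write $\beta=hq_k/\|p_k\|^2$ with $h>0$, and put
$$\psi(h)=\frac{f_k-f(x_k+\beta p_k)}{\beta q_k}=1-\frac1{q_k}\int_0^1\big(\nabla f(x_k+t\beta p_k)-g_k\big)^Tp_k\,dt .$$
Accept $h$ when $\delta_1\le\psi(h)\le\delta_2$, which is the Goldstein test. The left inequality is (2). The right inequality implies (3), because convexity gives $g_{k+1}^Tp_k\ge(f_{k+1}-f_k)/\beta$.

The function $\psi$ is decreasing and has Lipschitz constant $L_2/2$. It satisfies
$$1-L_2h/2\le\psi(h)\le1-L_1h/2 .$$
So the acceptable values form an interval of length at least $2(\delta_2-\delta_1)/L_2$ inside $[2(1-\delta_2)/L_2,\;2/L_1]$.

Start from the value of $h$ accepted at the previous iteration, which lies in the same range. Doubling or halving finds an acceptable value, or a bracket of length at most $4/L_1$, in $O(1+\ln\kappa)$ trials. Bisection then needs $O(1+\ln\kappa)$ more. $\square$

## DISCUSSION

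Each Wolfe condition has a definite role in the proof. Condition (3) makes $\|w_k\|^2$ grow only by multiples of $\|y_k\|^2$. For a convex function with Lipschitz gradient, condition (2) bounds the sum of these terms by a multiple of $L\Delta$. The averaged gradient $w_k/m_k$ therefore has size $O(\sqrt{L\Delta}/N)$ after $N$ steps. The usual argument based on the angle between $p_k$ and $-g_k$ gives at best a gradient of size $O(\sqrt{L\Delta/N})$. This difference is the source of the acceleration.

The result also bears on the use of function values. Corrections of the kind used in [13, 27] change only the coefficients of a memoryless direction, so they cannot beat the lower bound of Remark 2. Theorem 2 shows that they are not needed to reach it. In AMR1, function values enter only through the line search and the ratio $\Delta/U$.

Other methods can be combined with AMR1. If descent steps are inserted between two cycles, the error at the start of the next cycle only becomes smaller, and the proof of Lemma 5 is unaffected. One may therefore follow cycle $j$ by up to $N_j$ iterations of any descent method, such as that of [13]. The bounds of Theorem 2 at most double.

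The results have several limits.

- The constant $C$ is large, and we make no claim about practical performance.
- The secant equation need not hold, and finite termination on quadratics is not asserted.
- An exact minimizer along the line is covered only when it satisfies (2).
- For $\theta=0$, the constant $D$ measures the whole level set, and not just the distance from $x_0$ to $X^*$.
- For $\nu>0$, smoothness is assumed on all of $\mathbb R^n$, whereas [13] assumes its Hessian bounds only on a convex set containing the level set.
- For nonconvex functions we prove convergence but no complexity bound.

## CONCLUSION

We have given a descent method whose direction combines the current gradient with the last secant pair, and whose step length may be any Wolfe step. On uniformly convex functions with Lipschitz gradient it converges R-linearly with factor $\exp(-c/\sqrt\kappa)$, where $c>0$ depends only on the Wolfe constants. This is the best possible order among dimension-free bounds. The same algorithm, with no information about the objective, attains the optimal exponents on the convex classes of Theorem 2. It remains open whether these bounds can be reached, under arbitrary Wolfe steps, by a memoryless SR1 matrix that is positive definite and satisfies a modified secant equation of the form in (4) at every iteration.

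## REFERENCES

1. Bubeck, S., Y.T. Lee and M. Singh, 2015. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187.
2. Cutkosky, A., H. Mehta and F. Orabona, 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. Proceedings of the 40th International Conference on Machine Learning.
3. Das Gupta, S., R.M. Freund, X.A. Sun and A. Taylor, 2023. Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
4. Ding, L., Q. Jin, J. Yang and B. Zhou, 2026. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009.
5. Drori, Y. and A.B. Taylor, 2020. Efficient first-order methods for convex minimization: A constructive approach. *Math. Program.*, 184: 183-220.
6. Hinder, O., A. Sidford and N. Sohoni, 2020. Near-optimal methods for minimizing star-convex functions and beyond. Proceedings of the 33rd Conference on Learning Theory.
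7. Jin, Q., R. Jiang and A. Mokhtari, 2024. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. *Adv. Neural Inform. Process. Syst.*, 37.
8. Karimi, S. and S.A. Vavasis, 2024. Nonlinear conjugate gradient for smooth convex functions. *Math. Program. Comput.*, 16: 229-254.
9. Kuruzov, I., I. Dorofeev and A. Gasnikov, 2026. Forgetting matters: When subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
10. Lan, G., 2015. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 149: 1-45.
11. Lan, G., Y. Ouyang and Z. Zhang, 2023. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
12. Lemaréchal, C., 1975. An extension of Davidon methods to non differentiable problems. *Math. Program. Study*, 3: 95-109.
13. Modarres, F., M. Abu Hassan and W.J. Leong, 2009. Memoryless modified symmetric rank-one method for large-scale unconstrained optimization. *Am. J. Applied Sci.*, 6: 2054-2059.
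14. Nemirovski, A.S. and Yu.E. Nesterov, 1985. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 25(2): 21-30.
15. Nemirovski, A.S. and D.B. Yudin, 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
16. Nesterov, Yu., 2004. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer.
17. Nesterov, Yu., 2015. Universal gradient methods for convex optimization problems. *Math. Program.*, 152: 381-404.
18. Nesterov, Yu., A. Gasnikov, S. Guminov and P. Dvurechensky, 2021. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*, 36: 773-810.
19. Nocedal, J. and S.J. Wright, 2006. *Numerical Optimization*. 2nd Edn., Springer.
20. Ochs, P. and T. Pock, 2019. Adaptive FISTA for nonconvex optimization. *SIAM J. Optim.*, 29: 2482-2503.
21. Perry, A., 1977. A class of conjugate gradient algorithms with a two-step variable metric memory. Discussion Paper 269, Northwestern University.
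22. Rakhlin, A. and K. Sridharan, 2013. Optimization, learning, and games with predictable sequences. *Adv. Neural Inform. Process. Syst.*, 26.
23. Renegar, J. and B. Grimmer, 2022. A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.*, 22: 211-256.
24. Roulet, V. and A. d'Aspremont, 2020. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 30: 262-289.
25. Shanno, D.F., 1978. Conjugate gradient methods with inexact searches. *Math. Oper. Res.*, 3: 244-256.
26. Wang, J.K. and J. Abernethy, 2018. Acceleration through optimistic no-regret dynamics. *Adv. Neural Inform. Process. Syst.*, 31.
27. Wei, Z., G. Li and L. Qi, 2006. New quasi-Newton methods for unconstrained optimization problems. *Appl. Math. Comput.*, 175: 1156-1188.
28. Wolfe, P., 1975. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study*, 3: 145-173.
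29. Wolkowicz, H., 1994. Measures for symmetric rank-one updates. *Math. Oper. Res.*, 19: 815-830.
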